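# One Pass of SIGN-SGD Is Statistically Near-Optimal for Non-Convex Problems in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many samples are needed to find an $\varepsilon$-stationary point of a non-convex population loss when computation and data reuse are unlimited. Under sample-wise $\ell_\infty$-smoothness and coordinate-wise bounded variance, the dimension-free answer for small $\varepsilon$ is $L\Delta\sigma^2/\varepsilon^4$, up to a polylogarithmic factor. One pass of mini-batch SIGN-SGD attains it. The same construction shows that the Euclidean rates $\varepsilon^{-4}$ (bounded variance) and $\varepsilon^{-3}$ (mean-squared smoothness as well) are statistical limits. The hard problems have dimension exponential in $L\Delta/\varepsilon^2$.

## 1. Problem setup and why data reuse matters

**Learning problem.** Consider

$$\min_{x\in\mathbb R^d} f(x),\qquad f(x)=\mathbb E_{\zeta\sim\mathcal P}\,f(x,\zeta).$$

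The loss $f(x,\zeta)$ is known and the distribution $\mathcal P$ is unknown. A **learner** is any, possibly randomized, map from $n$ independent samples to a point $\hat x$. Its goal is $\|\nabla f(\hat x)\|_1\le\varepsilon$.

**Why count samples?**

- Medyakov et al. [10] introduce ALIAS, a parameter-free SIGN-SGD that avoids grid search and restarts. Their benchmark is the bound of a single well-tuned run.
- Grid search, restarts and extra epochs all **reuse one training set**. They could in principle extract more from it than any single pass.
- Lower bounds on gradient queries cannot decide whether they do, because such bounds also charge for revisiting a sample.

**Why SIGN-SGD?**

- The stochastic analysis in [10] assumes that **every sampled loss is smooth**.
- In Euclidean geometry, this assumption makes reuse profitable. Evaluating each sample at two points improves $\varepsilon^{-4}$ to $\varepsilon^{-3}$ [4].
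- The theory in [10] assumes convexity, while its applications are non-convex. We determine what its stochastic assumptions allow without convexity.

**The one-pass benchmark.** Let $g^t$ be the average gradient of $b$ fresh samples, and set $x^{t+1}=x^t-\gamma\,\mathrm{sign}(g^t)$. Under Assumptions 1–3 below, the descent lemma and the inequality $\langle v,\mathrm{sign}(g)\rangle\ge\|v\|_1-2\|g-v\|_1$ give the standard bound [2]

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x^t)\|_1\le\frac{\Delta}{\gamma T}+\frac{\gamma L}{2}+\frac{2\sigma}{\sqrt b}.$$

Take $\gamma=\varepsilon/(2L)$, $T=\lceil4L\Delta/\varepsilon^2\rceil$ and $b=\lceil64\sigma^2/\varepsilon^2\rceil$. A uniformly chosen iterate then has expected gradient norm at most $\varepsilon$. For $\varepsilon\le\min\{\sigma,\sqrt{L\Delta}\}$, the number of samples is

$$n=\mathcal O\left(L\Delta\sigma^2/\varepsilon^4\right).\tag{1}$$

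**Earlier results on optimality:**

- Arjevani et al. [1] prove Euclidean lower bounds of order $\varepsilon^{-4}$ and $\varepsilon^{-3}$ on **gradient queries**. Their algorithms cannot inspect a sampled function globally.
- Tao, Yu and Zhang [13] prove $\ell_1$-norm lower bounds for SIGN-SGD itself.
- Foster et al. [6] distinguish query complexity from sample complexity. For **convex** losses in Euclidean geometry, $\sigma^2/\varepsilon^2$ samples suffice, up to logarithms.
- Under additional regularity, uniform convergence of gradients gives sample bounds that **grow with the dimension** [11].

## 2. Contributions

- **A lower bound for all learners.** Under Assumptions 1–3 and for small $\varepsilon$, no dimension-free guarantee improves (1) by more than a polylogarithmic factor. This covers any tuning, any number of epochs, variance reduction, higher-order methods and exact empirical risk minimization.
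- **Euclidean consequences.** In sufficiently high dimension and up to logarithms, the bounds of [1] hold for samples as well as for queries. To our knowledge, no sample lower bound with an exponent above $2$ was known for these classes.
- **A hard function that survives full inspection.** We build a loss for which one fresh sample gives an accurate descent direction, yet many samples revealed in full do not locate a stationary point.

## 3. Design of the hard loss and theoretical analysis

Throughout, $x^0=0$.

**Assumption 1: Sample-wise smoothness.** For all $x,y,\zeta$, we have $\|\nabla f(x,\zeta)-\nabla f(y,\zeta)\|_1\le L\|x-y\|_\infty$.

**Assumption 2: Coordinate-wise variance.** For all $x$ and $i$, we have $\mathrm{Var}[\partial_if(x,\zeta)]\le\sigma_i^2$, where $\sum_i\sigma_i\le\sigma$.

**Assumption 3: Initial gap.** The function $f$ attains its minimum, and $f(0)-\min f\le\Delta$.

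### Idea: magnify the few bits that no sample has shown

The unknown is a long sign vector $\theta$, and a sample shows all but a $\delta$ fraction of it. After $s$ samples, about a $\delta^s$ fraction remains unseen.

We encode $\theta$ in $N$ orthonormal *keys*, where the $k$-th key imitates the tensor power $\theta^{\otimes2^k}$. Each key is twice as sensitive to unseen bits as the previous one. Finding the last key therefore takes about $N/\log(1/\delta)$ samples. The population loss leads from each key to the next and has no approximate stationary point before the last.

Unseen coordinates in exponential dimension were used against empirical risk minimization in [12], and maxima over exponentially many vectors in [5]. Chain functions follow [3, 8], and rarely informative samples follow [1]. The smoothing is the classical Moreau envelope; see [9].

### Construction

**Parameters.** For a sufficiently large integer $J$, put

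$$N=2^J,\qquad B=J+3,\qquad R=2B(N+1)+2,\qquad \delta=N^{-8},$$

$$s=\Big\lfloor\frac N{8J}\Big\rfloor-2,\qquad q=\delta^{-(s+1)},\qquad\tau=\frac{10^{-5}}{B^3},\qquad\lambda=\frac{3B}{\tau^3},\qquad\eta=\frac1{300B}.$$

Then $q\ge N$ and $q/\delta\le2^N$.

**Views.** For $\theta,\theta'\in\{\pm1\}^q$, let $\rho(\theta,\theta')=\frac1q\sum_i\theta_i\theta_i'$. A *view* $\xi$ of $\theta$ is obtained by erasing a uniformly random set of exactly $\delta q$ coordinates. Write $\theta'\sim\xi$ if $\theta'$ agrees with $\xi$ on all unerased coordinates. In particular, $\theta\sim\xi$.

**Space.** For a finite set $\Omega$, let $\mathcal H=\mathbb R^\Omega$. From now on, $\langle\cdot,\cdot\rangle$ and $|\cdot|_p$ are taken with respect to the uniform *probability* measure on $\Omega$. Thus $|x|_1\le|x|_2\le|x|_\infty=\|x\|_\infty$.

The gradient for this inner product is $\bar\nabla g=|\Omega|\nabla g$, so $\|\nabla g\|_1=|\bar\nabla g|_1$. We call $g$ *$\beta$-smooth* if $\bar\nabla g$ is $\beta$-Lipschitz in $|\cdot|_2$.

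**Lemma 1: Keys.** *There are a set $\Omega$ with $|\Omega|\le8^N$ and vectors $b_k^\theta\in\{\pm1\}^\Omega$, $1\le k\le N$, such that for all $\theta,\theta'$ and all $k\neq l$,*

$$\langle b_k^\theta,b_l^{\theta'}\rangle=0,\qquad\langle b_k^\theta,b_k^{\theta'}\rangle\ge0,\qquad\big|\langle b_k^\theta,b_k^{\theta'}\rangle-\rho(\theta,\theta')^{2^k}\big|\le\delta.$$

Set $u_k^\theta(x)=\langle x,b_k^\theta\rangle$ and $u_0^\theta\equiv1$.

**Chain.** For $1\le m\le N$, let $m_j=2^j\lceil m/2^j\rceil$ and $A(m)=\{m_0,\dots,m_J\}$. Define

$$\phi(a)=\ln\cosh a,\qquad S(a,b)=\tfrac13\tanh^2(a)\tanh(b),\qquad G(a,b)=\phi(a)+S(a,b).$$

With $u_0=1$ and $C_{N+1}=0$, the ideal chain function is

$$C_m(u)=\sum_{k\in A(m)}\phi(u_k)+S(u_{m-1},u_m),\qquad F(u)=\ln\sum_{m=1}^{N+1}e^{-Bm-C_m(u)}.$$

A view does not determine $F(u^\theta(x))$. The loss replaces each term by a smoothed maximum over the hypotheses consistent with the view. Write

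$$[g]_\tau(x)=\min_v\Big\{g(v)+\frac{|x-v|_2^2}{2\tau}\Big\}.$$

**Algorithm 1: The loss $\Phi(x,\xi)$**

> **Input:** point $x\in\mathcal H$, view $\xi$
>
> 1. Set $y_0=\phi(1)$. For $k=1,\dots,N$, compute
> $$y_k=\Big[\max_{\theta'\sim\xi}\phi\big(u_k^{\theta'}\big)\Big]_\tau(x),\qquad z_k=\Big[\max_{\theta'\sim\xi}G\big(u_{k-1}^{\theta'},u_k^{\theta'}\big)\Big]_\tau(x).$$
> 2. Set $\widehat C_m=\sum_{k\in A(m)}y_k+z_m-y_{m-1}$ for $m\le N$, and $\widehat C_{N+1}=0$.
> 3. **Return** $\Phi(x,\xi)=\ln\sum_{m=1}^{N+1}e^{-Bm-\widehat C_m}$.

**Penalty.** Let $\mathcal K_k$ be the convex hull of $0$ and all vectors $Rb_k^{\theta'}$, $\theta'\in\{\pm1\}^q$. Let $\Pi$ be the projection onto $\mathcal K=\mathcal K_1+\dots+\mathcal K_N$. Define

$$W(x)=\tfrac\lambda2|x-\Pi x|_2^2,\qquad f_\theta(x)=\mathbb E_\xi\Phi(x,\xi)+W(x).$$

The penalty $W$ does not depend on $\theta$. It is non-negative, coercive and $\lambda$-smooth, and $W(0)=0$.

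**Proposition 1.** *For all sufficiently large $J$, the following hold.*

1. *For every view $\xi$, the function $\Phi(\cdot,\xi)$ is $\lambda$-smooth, $|\bar\nabla\Phi|_\infty\le2B$, $\Phi\ge-2BN$ and $\Phi(0,\xi)\le0$.*
2. *If $u_N^\theta(\Pi x)<1$, then $|\bar\nabla f_\theta(x)|_1\ge\eta$.*
3. *Let $\theta$ be uniform, and let $\hat x$ be computed from at most $s$ independent views and independent randomness. Then $\mathbb P\big(u_N^\theta(\Pi\hat x)\ge1\big)\le1/20$.*

## 4. Sign and Euclidean theorems

Below, $c$ and $C$ are positive absolute constants.

**Theorem 1: Sign geometry.** *Let $L,\Delta,\sigma,\varepsilon>0$ satisfy*

$$\kappa:=L\Delta/\varepsilon^2\ge C,\qquad\sigma\ge C\varepsilon\ln^2\kappa.\tag{2}$$

*There are a dimension $d\le(\sigma/\varepsilon)^2e^\kappa$, a loss, and a finite family of distributions, all satisfying Assumptions 1–3 with $\sigma_i=\sigma/d$, with the following property. For every learner that uses*

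$$n\le\frac{c}{\ln^{18}\kappa}\cdot\frac{L\Delta\sigma^2}{\varepsilon^4}\tag{3}$$

*samples, some distribution in the family gives $\|\nabla f(\hat x)\|_1\ge2\varepsilon$ with probability at least $4/5$. The learner may know the loss and the family.*

**Theorem 2: Euclidean geometry.** *Under (2), the same conclusion holds for $\|\nabla f(\hat x)\|_2$, in dimension $d\le e^\kappa$, for problems that satisfy Assumption 3 and*

$$\|\nabla f(x)-\nabla f(y)\|_2\le L\|x-y\|_2,\qquad\mathbb E\|\nabla f(x,\zeta)-\nabla f(x)\|_2^2\le\sigma^2.$$

*These problems also satisfy $\mathbb E\|\nabla f(x,\zeta)-\nabla f(y,\zeta)\|_2^2\le\bar L^2\|x-y\|_2^2$ with $\bar L=L\sigma/\varepsilon$. In terms of $\bar L$, we have $\kappa=\bar L\Delta/(\sigma\varepsilon)$, and (3) reads*

$$n\le\frac{c}{\ln^{18}\kappa}\cdot\frac{\bar L\Delta\sigma}{\varepsilon^3}.$$

### Discussion of bounds

- For fixed $L,\Delta,\sigma$, condition (2) holds for all small $\varepsilon$. The conclusion implies $\mathbb E\|\nabla f(\hat x)\|_1>\varepsilon$, so Theorem 1 **matches (1) up to the logarithmic factor**. We have not optimized its exponent.
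- Theorem 2 matches SGD [7] and SPIDER [4] in the same sense. Together with [6], it shows that non-convexity has a **polynomial cost in data**, regardless of computation.
- An oracle query touches at most one new sample. Both theorems therefore imply query lower bounds for **every oracle computed from a sampled loss**.
- The dimension is **exponential in $\kappa$**. The theorems do not exclude better guarantees that depend on $d$, even through $\ln d$.

## 5. Proofs

### 5.1. Proof of Lemma 1

Draw $D=25q/\delta^2$ independent uniform tuples $\omega^1,\dots,\omega^D\in[q]^{2^{N-1}}$, and set

$$a_k^\theta(i)=\prod_{j\le2^{k-1}}\theta_{\omega_j^i}.$$

The sign $a_k^\theta(i)a_k^{\theta'}(i)$ has mean $\rho(\theta,\theta')^{2^{k-1}}$. By Hoeffding's inequality, its average over $i$ misses this mean by more than $\delta/2$ with probability at most $2e^{-3q}$. Since $2N4^qe^{-3q}<1$, some choice of tuples is accurate for all $k,\theta,\theta'$. Fix it.

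Let $H$ be a Hadamard matrix of order $N$. Put $\Omega=[N]\times[D]^2$ and

$$b_k^\theta(j,i,i')=H_{kj}\,a_k^\theta(i)\,a_k^\theta(i').$$

Different levels are orthogonal. Within a level, the inner product is the square of the average above. It is therefore non-negative and within $\delta$ of $\rho^{2^k}$. Finally, $|\Omega|\le N(25\cdot2^NN^8)^2\le8^N$ for large $J$. ∎

### 5.2. The ideal chain has no early stationary point

The sets $A(m)$ ensure that a constant amount of gradient falls on only $J+1$ coordinates.

**Lemma 2.** *If $u\in[0,R]^N$ and $u_N<1$, then some $k$ satisfies*

$$-\Big(1-\frac{u_k}R\Big)\partial_kF(u)\ge\frac1{104B}.$$

*Proof.* Let $p_m=e^{-Bm-C_m-F}$, so that $-\partial_kF=\sum_mp_m\partial_kC_m$. For $u\ge0$, all $C_m$ and all their partial derivatives are non-negative.

Call $m$ *empty* if $u_k<1$ for every $k\in A(m)$. The index $N$ is empty. Let $m^\star$ be the first empty index.

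Fix $m<m^\star$, and let $j<J$ be the largest index with $m_j<m^\star$. For $i>j$ we have $m<m^\star\le m_i$. Hence $m_i=(m^\star)_i$ and $u_{m_i}<1$. Since $A(m_j)=\{m_j,\dots,m_J\}$ and $m_j$ is not empty, it follows that $u_{m_j}\ge1$. Put $k(m)=m_j$.

Because $m_j+2^j\ge m_{j+1}\ge m^\star$, the number $k(m)$ is the largest multiple of $2^j$ below $m^\star$. So $k(m)$ takes at most $J$ values. Taking $m=m^\star-1$ also shows that $u_{m^\star-1}\ge1$. For $m^\star=1$ this holds by convention.

Put $k(m^\star)=m^\star$. For every $m\le m^\star$,

$$\partial_{k(m)}C_m\ge\min\Big\{\tanh1,\ \frac{\tanh^21}{3\cosh^21}\Big\}\ge\frac1{13}.$$

Next we bound the weights. Since $\phi(1)<1/2$, we have $C_{m^\star}\le B/2$. Thus

$$\sum_{m>m^\star}p_m\le p_{m^\star}\frac{e^{B/2}}{e^B-1}\le p_{m^\star},$$

and the indices $m\le m^\star$ carry weight at least $1/2$. If $u_{k(m)}>R/2$, then $C_m\ge R/2-1=B(N+1)$, so $p_m\le p_m/p_{N+1}\le e^{-Bm}$. Such indices carry weight at most $1/4$.

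Sum $-(1-u_k/R)\partial_kF$ over the at most $J+1\le B$ values of $k(m)$. The result is at least $\frac14\cdot\frac12\cdot\frac1{13}=\frac1{104}$. ∎

### 5.3. One view suffices at a fixed point

At a point chosen independently of the view, a false hypothesis can only shrink the correlation with a key, up to a small error.

**Lemma 3.** *For fixed $\theta$, $x$ and $1\le k\le N$,*

$$\mathbb E_\xi\max_{\theta'\sim\xi}\Big|u_k^{\theta'}(x)-\rho(\theta,\theta')^{2^k}u_k^\theta(x)\Big|\le4\sqrt\delta\,|x|_2.$$

*Proof.* Let $M=2^k$, and let $\theta_\xi$ attain the maximum. Set

$$w_\xi=\pm\big(b_k^{\theta_\xi}-\rho(\theta,\theta_\xi)^Mb_k^\theta\big),$$

with the sign chosen so that $\langle x,w_\xi\rangle\ge0$. The left side of the lemma equals $\langle x,\mathbb Ew_\xi\rangle$. For an independent view $\xi'$, we have $|\mathbb Ew_\xi|_2^2=\mathbb E\langle w_\xi,w_{\xi'}\rangle$. It suffices to bound this by $11\delta$.

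Let $\alpha,\alpha'\le\delta$ be the fractions of coordinates on which $\theta_\xi$ and $\theta_{\xi'}$ differ from $\theta$. Let $\beta$ be the fraction on which both differ. Define

$$X=\rho(\theta_\xi,\theta_{\xi'})=1-2\alpha-2\alpha'+4\beta,\qquad Y=(1-2\alpha)(1-2\alpha').$$

Both lie in $[0,1]$, and Lemma 1 gives

$$|\langle w_\xi,w_{\xi'}\rangle|\le|X^M-Y^M|+3\delta.$$

If $\alpha=0$, then $X=Y$. Otherwise we claim that

$$|X^M-Y^M|\le4(\beta/\alpha+\delta).$$

This is immediate if $\beta>\alpha/4$. If $\beta\le\alpha/4$, then $X,Y\le1-\alpha$ and $|X-Y|=4|\beta-\alpha\alpha'|\le4(\beta+\alpha\delta)$. The claim follows from the mean value theorem and $M\alpha(1-\alpha)^{M-1}\le1$.

The vector $\theta_{\xi'}$ can differ from $\theta$ only where $\xi'$ is erased, and each coordinate is erased with probability $\delta$. Hence $\mathbb E[\beta\mid\xi]\le\delta\alpha$. The total is at most $8\delta+3\delta$. ∎

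We also need a monotonicity property:

$$\phi(ta)\le\phi(a),\qquad G(ta,t^2b)\le G(a,b)\qquad(a,b\in\mathbb R,\ 0\le t\le1).\tag{4}$$

The first inequality is clear. For the second, use $\tanh^2a\le a\tanh a$ and $\cosh^2b\ge2|b|$ to get

$$a\,\partial_aG+2b\,\partial_bG\ge a\tanh(a)\big(1-\tfrac23-\tfrac13\big)=0.$$

Thus $G(ta,t^2b)$ is non-decreasing in $t$.

### 5.4. Proof of Proposition 1

Call the $2N$ maxima in Algorithm 1 *terms*. For a term $g$, let $g^\theta$ be the function inside the maximum at $\theta'=\theta$. Then $g\ge g^\theta$ everywhere.

**Part 1.** Direct differentiation gives

$$|\partial_aG|+|\partial_bG|\le2,\qquad|\partial_{aa}G|\le\tfrac53,\qquad|\partial_{ab}G|,|\partial_{bb}G|\le\tfrac13.$$

For each $\theta'$, the keys are orthonormal sign vectors. So every function inside a maximum is $2$-smooth and is $2$-Lipschitz in $|\cdot|_1$.

The Lipschitz bound passes to maxima and envelopes, which gives $|\bar\nabla[g]_\tau|_\infty\le2$. Moreover, $\psi=\tau g+\frac12|\cdot|_2^2$ is $\frac12$-strongly convex, and

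$$\tau[g]_\tau=\tfrac12|\cdot|_2^2-\psi^*.$$

The conjugate $\psi^*$ is convex and $2$-smooth, so $[g]_\tau$ is $\tau^{-1}$-smooth. The same statements hold for $[g^\theta]_\tau$.

Each $\widehat C_m$ is a signed sum of at most $B$ envelopes or constants. Softmax weights change in $\ell_1$ by at most twice the largest change in their arguments. Hence $|\bar\nabla\Phi|_\infty\le2B$, and $\Phi$ is smooth with constant $B/\tau+8B^2\le\lambda$.

The last summand gives $\Phi\ge-B(N+1)\ge-2BN$. By (4), $G\ge0$. At $x=0$ we therefore have $y_k=0$ for $k\ge1$, $z_k=0$ for $k\ge2$, and $z_1-y_0\ge-\frac13$. Thus

$$\Phi(0,\xi)\le\ln\frac{e^{1/3}}{e^B-1}\le0.$$

**Part 2.** We may assume $|\bar\nabla f_\theta(x)|_1\le1$. Write $P=\Pi x=\sum_kP_k$ with $P_k\in\mathcal K_k$. Since $\lambda(x-P)=\bar\nabla f_\theta(x)-\mathbb E\bar\nabla\Phi(x,\xi)$,

$$|x-P|_1\le(1+2B)/\lambda\le\tau^3.\tag{5}$$

By Lemma 1, $u:=u^\theta(P)$ lies in $[0,R]^N$, and $|P|_2\le R\sqrt N$.

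*Step 1: the terms are accurate at $P$.* For every term $g$ and every fixed $v$, Lemma 3 and (4) give

$$\mathbb E\big[g(v)-g^\theta(v)\big]\le18\sqrt\delta\,|v|_2.\tag{6}$$

Indeed, replacing each $u_k^{\theta'}(v)$, $k\ge1$, by $\rho(\theta,\theta')^{2^k}u_k^\theta(v)$ costs at most $16\sqrt\delta|v|_2$ in expectation. After this replacement, (4) bounds the function by $g^\theta(v)$. The only exception is the term $G(1,u_1)$. There $\rho\ge1-2\delta$, so the excess is at most $\frac43\delta|v|_2$.

Apply (6) at the minimizer $v$ in the definition of $[g^\theta]_\tau(P)$. This point does not depend on $\xi$, and $|v-P|_2\le2\tau$. The function $E_g=[g]_\tau-[g^\theta]_\tau$ is non-negative everywhere and satisfies $E_g(P)\le g(v)-g^\theta(v)$. Therefore

$$\mathbb E\sum_gE_g(P)\le36N\sqrt\delta\,(R\sqrt N+1)=\mathcal O(BN^{-3/2}).$$

Call $\xi$ *good* if $E_g(P)\le\tau^3$ for all terms $g$. By Markov's inequality, for large $J$ a view is good with probability at least $1-1/N$.

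*Step 2: the gradients are accurate at $x$.* Fix a good view. Since $E_g$ is $4$-Lipschitz in $|\cdot|_1$, (5) gives $E_g(x)\le5\tau^3$. As $E_g$ is non-negative and $(2/\tau)$-smooth,

$$|\bar\nabla E_g(x)|_2^2\le\frac4\tau E_g(x)\le20\tau^2.$$

The minimizer in $[g^\theta]_\tau(x)$ lies within $2\tau$ of $x$, and the gradient of the envelope is $\bar\nabla g^\theta$ at that minimizer. So at $x$, the functions $[g^\theta]_\tau$ and $g^\theta$ differ by at most $2\tau$ in value and $4\tau$ in gradient. Also, $g^\theta$ depends on at most two numbers $u_k^\theta$, and by (5) each changes by at most $\tau^3$ between $x$ and $P$.

Consequently, the value and gradient of $[g]_\tau$ at $x$ are within $10\tau$ of those of $g^\theta$ at $P$. For $\widehat C_m$, the corresponding errors are at most $10B\tau$. Put $Z=\sum_k\partial_kF(u)\,b_k^\theta$. The softmax bound from Part 1 gives

$$|\bar\nabla\Phi(x,\xi)-Z|_2\le10B\tau+20B\tau\cdot2B\le\frac1{2000B}.$$

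For any other view, this distance is at most $4B$. Hence, for large $J$,

$$|\mathbb E\bar\nabla\Phi(x,\xi)-Z|_2\le\frac1{1000B}.\tag{7}$$

*Step 3: a bounded descent direction.* Take $k$ from Lemma 2 and put $h=b_k^\theta-P_k/R$. Then $|h|_\infty\le2$ and $P+Rh\in\mathcal K$. The projection inequality gives

$$\langle\bar\nabla W(x),h\rangle=\lambda\langle x-P,h\rangle\le0.$$

By orthogonality of the levels, $\langle Z,h\rangle=(1-u_k/R)\partial_kF(u)$. With (7), we obtain

$$2|\bar\nabla f_\theta(x)|_1\ge-\langle\bar\nabla f_\theta(x),h\rangle\ge\frac1{104B}-\frac2{1000B}\ge2\eta.$$

**Part 3.** We may give the learner exactly $s$ views. Let $V$ be the set of coordinates erased in all of them. Its expected size is $q\delta^s=1/\delta$. The membership indicators are pairwise negatively correlated, so Chebyshev's inequality gives $\mathbb P(|V|<1/(2\delta))\le4\delta$.

Given the views, $\theta$ is uniform on the coordinates in $V$. Let $\theta'$ be a conditionally independent copy. Then

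$$\mathbb P(\theta=\theta')=\mathbb E\,2^{-|V|}\le4\delta+2^{-1/(2\delta)}\le5\delta.$$

If $\theta\ne\theta'$, then $0\le\rho(\theta,\theta')\le1-2/q$. Since $2^N\ge q/\delta$, this implies $\rho(\theta,\theta')^{2^N}\le e^{-2/\delta}\le\delta$.

Let $\bar b$ be the conditional mean of $b_N^\theta$ given the views. By Lemma 1,

$$\mathbb E|\bar b|_2^2=\mathbb E\langle b_N^\theta,b_N^{\theta'}\rangle\le7\delta.$$

The component $P_N$ of $\Pi\hat x$ is determined by the views and the learner's randomness, and $|P_N|_2\le R$. Thus

$$\mathbb E\,u_N^\theta(\Pi\hat x)=\mathbb E\langle P_N,\bar b\rangle\le R\sqrt{7\delta}\le\tfrac1{20}.$$

This random variable is non-negative, so Markov's inequality finishes the proof. ∎

### 5.5. Proof of Theorem 1

Choose the largest $J$ with $2^J\le c_1\kappa/\ln^{13}\kappa$, where $c_1$ is a small absolute constant. If $C$ is large enough, Proposition 1 applies and $B\le2\ln\kappa$. Set

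$$a=\frac{4\varepsilon}\eta=1200B\varepsilon,\qquad r=\frac{2a\lambda}L,\qquad K=\Big\lfloor\Big(\frac\sigma{2Ba}\Big)^2\Big\rfloor.$$

Condition (2) ensures $K\ge1$.

Let $x=(x_1,\dots,x_K)\in\mathcal H^K$, so that $d=K|\Omega|\le(\sigma/\varepsilon)^2e^\kappa$. The distributions are indexed by $(\theta^1,\dots,\theta^K)$. A sample $\zeta=(j,\xi)$ consists of a uniform index $j\in[K]$ and a view $\xi$ of $\theta^j$. The loss is

$$f(x,\zeta)=ar\Big[\Phi(x_j/r,\xi)+\frac1K\sum_{i=1}^KW(x_i/r)\Big],\qquad\text{so}\qquad f(x)=\frac{ar}K\sum_{i=1}^Kf_{\theta^i}(x_i/r).$$

We check the assumptions using Part 1 of Proposition 1.

- **Smoothness.** Since $|\cdot|_1\le|\cdot|_2\le|\cdot|_\infty$, Assumption 1 holds with constant $2a\lambda/r=L$.
- **Variance.** The random part of a partial derivative is non-zero with probability at most $1/K$, and its size is at most $2Ba/|\Omega|$. Its variance is at most $K(2Ba)^2/d^2\le\sigma^2/d^2$.
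- **Gap.** The function $f$ is coercive, so it attains its minimum. Its gap is at most $2arBN=\mathcal O(B^{13}N\varepsilon^2/L)$, which is at most $\Delta$ for small $c_1$.

Now draw the $\theta^i$ independently and uniformly, and let $n\le Ks/20$. Call block $i$ *solved* if $|\bar\nabla f_{\theta^i}(\hat x_i/r)|_1<\eta$.

Block $i$ receives more than $s$ views with probability at most $1/20$. Condition on the sequence of sampled indices. The other blocks then act as independent randomness, so Parts 2 and 3 of Proposition 1 apply whenever block $i$ receives at most $s$ views. Each block is therefore solved with probability at most $1/10$.

By Markov's inequality, with probability at least $4/5$, at least half of the blocks are unsolved. On this event,

$$\|\nabla f(\hat x)\|_1=\frac aK\sum_{i=1}^K|\bar\nabla f_{\theta^i}(\hat x_i/r)|_1\ge\frac{a\eta}2=2\varepsilon.$$

This probability bound holds on average over the family, so it holds for some member. Finally,

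$$K=\Omega\Big(\frac{\sigma^2}{\varepsilon^2\ln^4\kappa}\Big),\qquad s=\Omega\Big(\frac\kappa{\ln^{14}\kappa}\Big),$$

so (3) implies $n\le Ks/20$ when $c$ is small. ∎

### 5.6. Proof of Theorem 2

Keep $J,a,r,K$ from the previous proof, and identify $(\mathcal H,|\cdot|_2)$ isometrically with Euclidean $\mathbb R^{|\Omega|}$. A sample is a view $\xi$ of $\theta$ with probability $1/K$, and a blank symbol $\bot$ otherwise. Put

$$f(x,\xi)=ar\big[K\Phi(x/r,\xi)+W(x/r)\big],\qquad f(x,\bot)=ar\,W(x/r).$$

Then $f(x)=arf_\theta(x/r)$ is $L$-smooth and has gap at most $\Delta$. The gradient variance is at most $K(2Ba)^2\le\sigma^2$. The mean-squared smoothness constant is at most

$$\frac ar(\sqrt K+1)\lambda\le\sqrt K\,L\le\frac{L\sigma}\varepsilon.$$

Let $\theta$ be uniform and $n\le Ks/20$. More than $s$ views appear with probability at most $1/20$. By Proposition 1, with probability at least $9/10$,

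$$\|\nabla f(\hat x)\|_2=a|\bar\nabla f_\theta(\hat x/r)|_2\ge a\eta=4\varepsilon.$$

The same probability bound holds for some fixed $\theta$. ∎

## 6. Conclusion

- Under Assumptions 1–3 and condition (2), the bound of **one tuned pass of SIGN-SGD** is the best dimension-free sample guarantee, up to logarithms.
- A parameter-free method that matches (1) is therefore also near-optimal, in this worst-case sense, against **every procedure that retunes or retrains on the same data**.
- The sample complexity in dimension polynomial in $1/\varepsilon$ remains open.

## References

[1] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

[2] J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, A. Anandkumar. signSGD: Compressed optimisation for non-convex problems. *ICML*, 2018.

[3] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

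[4] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

[5] V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.

[6] D. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. *COLT*, 2019.

[7] S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 2013.

[8] C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 2015.

[9] J.-M. Lasry, P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel Journal of Mathematics*, 1986.

[10] D. Medyakov, S. Stanko, G. Molodtsov, P. Zmushko, G. Evseev, E. Petrov, A. Beznosikov. Sign-SGD via parameter-free optimization.

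[11] S. Mei, Y. Bai, A. Montanari. The landscape of empirical risk for nonconvex losses. *Annals of Statistics*, 2018.

[12] S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Stochastic convex optimization. *COLT*, 2009.

[13] H. Tao, D. Yu, L. Zhang. When and why SignSGD outperforms SGD: A theoretical study based on $\ell_1$-norm lower bounds. arXiv:2605.06615, 2026.
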